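# Exact tolerances of min-max problems by pure dynamic programming: re-solving for every element is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Each exact tolerance of an optimal solution to a min-max combinatorial optimization problem can be found by solving the problem once more. We ask whether the computations for the $n$ elements can share their work. We answer this for pure dynamic programs, that is, programs without branching that apply $\min$, $\max$ and $+$ to costs and non-negative constants.

For every $s$ with $s/n\to\infty$ and $\log s=o(\sqrt n)$, there is a problem whose optimal value takes at most $s$ operations but whose lower tolerances take $(1-o(1))ns$. The same is true of upper tolerances. In this model, re-solving is therefore optimal in the worst case, including the leading constant. No complexity hypothesis is needed. The same factor occurs for bottleneck paths in acyclic networks once an element may appear twice on a path.

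## 1. Introduction

The exact tolerances of an element say how far its cost can fall or rise before a given optimal solution stops being optimal. They are usually wanted for all $n$ elements, so the effort that matters is that of producing the whole table.

Van Hoesel and Wagelmans [19] related the complexity of tolerances to that of optimization for min-sum objectives. Ramaswamy, Chakravarti and Ghosh [14] treated min-max objectives. Under mild assumptions they proved that either task is polynomial if the other is. Their reductions call the solver once for each tolerance in one direction, and make $O(n^2)$ tolerance queries in the other. They note that particular problems may admit better methods.

Several problems do. Ramaswamy, Orlin and Chakravarti [15] found all tolerances of an undirected bottleneck path in nearly linear time; see also Kaymakov and Malyshev [9]. Turkensteen and Jäger [18] gave efficient methods for bottleneck assignments and spanning trees.

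There is also reason to hope for a general improvement. Baur and Strassen [1] showed that all partial derivatives of an arithmetic computation cost only a constant factor more than the computation itself. Applied to a min-sum recursion, their backward pass gives the best value of a solution containing $e$ for all $e$ at once.

The evidence against such speed-ups in related settings rests on reductions from problems believed to be hard. Examples are Harel and Krishnamurthy [3] on fault simulation, Järvisalo and Korhonen [5] on failed literals, and Henzinger et al. [4] on graph sensitivity. We know of no unconditional superlinear lower bound for the table in the model below, in which the program has full knowledge of the feasible solutions.

In this paper we determine the worst-case overhead for *pure dynamic programs*, a standard model of recursions such as those of Bellman–Ford, Floyd–Warshall and Held–Karp (see Jukna [6] and Jukna and Seiwert [7]).

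**Definition 1** A *system* is a non-empty family $F$ of non-empty subsets, called solutions, of an $n$-element set $G$. For costs $c\in\mathbb R^G$, put $c(f)=\max_{e\in f}c_e$ and $v(c)=\min_{f\in F}c(f)$. Given an optimal solution $f^o$, the *lower tolerance* $\alpha_e$ and the *upper tolerance* $\beta_e$ are the suprema of the decreases and increases of $c_e$ under which $f^o$ stays optimal.

With $\max\emptyset=-\infty$ and $\min\emptyset=\infty$, let
$$L_e=\min_{f\in F}c(f\setminus\{e\}),\qquad U_e=\min_{f\in F,\ e\notin f}c(f).$$
When $c_e$ is changed to $t$, the optimal value becomes $\min\{U_e,\max\{t,L_e\}\}$. Thus $L_e$ and $U_e$ are the optimal values for $t=-\infty$ and $t=\infty$. In this notation, Propositions 1 and 2 of [14] read
$$
\alpha_e=\begin{cases}c_e-c(f^o\setminus\{e\})&\text{if }L_e<c(f^o\setminus\{e\}),\\ \infty&\text{otherwise,}\end{cases}
\qquad
\beta_e=\begin{cases}U_e-c_e&\text{if }e\in f^o,\\ \infty&\text{otherwise.}\end{cases}\tag{1}
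$$

**Definition 2** A *pure dynamic program*, or simply a *program*, is a fixed sequence of binary operations $\min$, $\max$ and $+$. Each operand is a cost, a non-negative constant or an earlier result. Some of these values are designated as outputs. The *size* of the program is its number of operations.

We study the problems called LM2 and UM in [14], posed for all elements at once. Both $F$ and $f^o$ are fixed in advance, and the program may depend on them in any way.

> **Problem LOW$(F,f^o)$**
> **Input** Costs $c$ for which $f^o$ is optimal.
> **Output** For each $e\notin f^o$, a number $w_e$ such that $w_e<c(f^o)$ if and only if $\alpha_e<\infty$.

> **Problem UP$(F,f^o)$**
> **Input** Costs $c$ for which $f^o$ is optimal.
> **Output** For each $e\in f^o$, the number $w_e=U_e$.

By (1), the choice $w_e=L_e$ solves LOW. We do not charge for the final comparisons and subtractions in (1). Whether $L_e$ or $U_e$ is infinite does not depend on $c$, and in that case the corresponding output is omitted.

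**Definition 3** We write $\mathrm{opt}(F)$ for the least size of a program computing $v(c)$ for all $c$. We write $\mathrm{low}(F,f^o)$ and $\mathrm{up}(F,f^o)$ for the least sizes of programs solving LOW and UP.

The method of [14] shows that low and up are at most $n\cdot\mathrm{opt}$. Our main result, Theorem 3, says that this cannot be improved. If $s\ge3n$ and $\log s=o(\sqrt n)$, there are systems with
$$\mathrm{opt}\le s\qquad\text{and}\qquad \mathrm{low}\ge(1-o(1))\,n(s-2n),$$
and likewise for up. For instance, $3n$ operations may suffice for the optimum while the tolerances need $(1-o(1))n^2$. These systems are found by counting. Corollary 3.1 gives explicit systems, with superpolynomial opt, for which the ratio is also $(1-o(1))n$.

Section 2 relates the operation counts to monotone Boolean circuits and proves the additivity lemma behind our bounds. Section 3 contains the constructions, the result on networks, and a sharpening of the converse reduction of [14] for programs. Section 4 concludes. The following example accompanies the arguments.

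**Example 1.** Let $G=\{z,y_1,y_2,x_1,x_2,x_3\}$. Consider a network whose arcs are labelled by elements.

- Two routes, labelled $(y_1,x_1)$ and $(y_2,x_2)$, lead from the source to a middle node.
- Two routes, labelled $(x_2,y_1)$ and $(x_3,y_2)$, lead from there to the sink.
- One arc, labelled $z$, joins the source to the sink.

A solution is a set containing all labels of some source–sink path. Take the following costs.

| $e$ | $z$ | $y_1$ | $y_2$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|---|---|
| $c_e$ | 5 | 8 | 9 | 2 | 3 | 7 |

The solution $f^o=\{z\}$ is optimal. We have $L_{y_1}=3$, $L_{y_2}=5$ and $U_z=8$. Hence $\alpha_{y_1}=3$, $\alpha_{y_2}=\infty$ and $\beta_z=3$.

## 2. Characterizations of the operation counts

A *monotone circuit* applies binary gates $\wedge$ and $\vee$ to Boolean variables and the constants 0 and 1. Its *nodes* are its variables, constants and gates. Let $C(g_1,\dots,g_m)$ be the least number of gates in a monotone circuit that computes each $g_i$ at some node. We identify a Boolean assignment with its set of true variables. Logarithms are to base 2.

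For a system $F$, let $\varphi(X)=1$ if $X\subseteq G$ contains a solution, and $\varphi(X)=0$ otherwise. The *shadow* of a program is the monotone circuit obtained by replacing $c_e$ by the variable $e$, each constant by 1, $\min$ by $\vee$, and both $\max$ and $+$ by $\wedge$. We write $\hat u$ for the Boolean function corresponding to a value $u$ of the program. This passage to Boolean circuits is standard; see [7].

**Proposition 1 (Shadows)**

1. $\mathrm{opt}(F)=C(\varphi)$.
2. *If a program solves LOW and $\varphi(X)=0$, then its outputs satisfy $\hat w_e(X)=\varphi(X\cup\{e\})$.*
3. *If a program solves UP and $X\supseteq f^o$, then its outputs satisfy $\hat w_e(X)=\varphi(X\setminus\{e\})$.*

PROOF. Fix a program. Give cost 0 to the elements of $X$ and cost $M>0$ to all others. Every value in the program is then non-negative. Induction over the operations gives a number $K$, independent of $X$ and $M$, such that $u\le K$ if $\hat u(X)=1$, and $u\ge M$ if $\hat u(X)=0$. Taking $M>K$, we obtain
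$$\hat u(X)=1\iff u<M.\tag{2}$$

1. We have $v<M$ exactly when $\varphi(X)=1$, so $C(\varphi)\le\mathrm{opt}(F)$. Conversely, $\varphi$ is not constant, so it has a smallest circuit without constants. Replace $\vee$ by $\min$ and $\wedge$ by $\max$. For any costs and any $\tau$, the output is at most $\tau$ exactly when $\varphi(\{e:c_e\le\tau\})=1$. The output is therefore $v(c)$.

2. Every solution costs $M$, so $f^o$ is optimal. By (1) and (2), $\hat w_e(X)=1$ exactly when $L_e<M$. This holds exactly when $X\cup\{e\}$ contains a solution.

3. Here $f^o$ costs 0 and is optimal. By (2), $\hat w_e(X)=1$ exactly when $U_e<M$. This holds exactly when $X\setminus\{e\}$ contains a solution. $\square$

**Example 2.** (running example) No subset of $\{x_1,x_2,x_3\}$ contains a solution. On these subsets, the shadow of any program for LOW must therefore compute $x_1\wedge x_2$ at the output for $y_1$, and $x_2\wedge x_3$ at the output for $y_2$. The two functions have just one variable in common.

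We next show that nothing can be saved by computing such functions together, however many there are. Additivity for two functions goes back to Galbiati and Fischer [2]. The case in which all the functions are disjunctions is due to Nechiporuk [11]. We have not found the general statement in the literature. With negations, additivity fails even for disjoint sets of variables (Paul [13]).

**Lemma 1 (Additivity)** *Let $D_1,\dots,D_m$ be subsets of a set $V$ of variables, with $|D_i\cap D_j|\le1$ for $i\ne j$. Let $g_i$ be a monotone function depending only on variables in $D_i$. Then*
$$C(g_1,\dots,g_m)=\sum_{i=1}^m C(g_i).$$

PROOF. Separate circuits give the inequality $\le$. For the other inequality, take any monotone circuit computing all the $g_i$. For a node $u$ and an index $i$, define two functions of $A\subseteq D_i$:
$$u_i^-(A)=u(A),\qquad u_i^+(A)=u\bigl(A\cup(V\setminus D_i)\bigr).$$
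Call $u$ *idle for $i$* if there is a function $r$, either a constant or a single variable of $D_i$, such that $u_i^-\le r\le u_i^+$. Otherwise call $u$ *busy for $i$*. Constants and variables are idle for every $i$; for a variable outside $D_i$ take $r=0$.

*At least $C(g_i)$ gates are busy for $i$.* Replace each node that is idle for $i$ by its function $r$, and keep the busy gates. Let $\tilde u$ be the function now computed at $u$. We claim that
$$u_i^-\le\tilde u\le u_i^+$$
at every node. At an idle node this holds by the choice of $r$. At a busy gate it follows from the inequalities at the two predecessors, since $\wedge$ and $\vee$ are monotone and commute with fixing variables. At the node that computed $g_i$, both bounds equal $g_i$. The new circuit therefore computes $g_i$, and its only gates are those busy for $i$.

*No gate is busy for two indices.* Suppose that $u$ is busy for $j$. Since $r=0$ is not admissible, $u_j^-$ is not identically 0. Since $r=1$ is not admissible, $u_j^+$ is not identically 1. By monotonicity,
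$$u(D_j)=1,\qquad u(V\setminus D_j)=0.$$
Let $i\neq j$. There are two cases.

Case 1: $D_i\cap D_j=\emptyset$. Every $A\subseteq D_i$ lies in $V\setminus D_j$. Hence $u_i^-=0$, and $u$ is idle for $i$.

Case 2: $D_i\cap D_j=\{x\}$. Let $A\subseteq D_i$. If $x\notin A$, then $A\subseteq V\setminus D_j$, so $u_i^-(A)=0$. If $x\in A$, then $A\cup(V\setminus D_i)\supseteq D_j$, so $u_i^+(A)=1$. Hence $u_i^-\le x\le u_i^+$, and again $u$ is idle for $i$.

Summing the numbers of busy gates over $i$ proves the lemma. $\square$

We also need the counting argument of Shannon [17], in its usual sharpened form.

**Lemma 2** *If $k\ge d+2$, at most $(66k)^k$ monotone functions $h$ of $d$ given variables have $C(h)\le k$.*

PROOF. There are $d+2$ functions with $C(h)=0$. Let $1\le j\le k$. A circuit with $j$ numbered gates is described by its output gate and by the type and two predecessors of each gate. There are at most $k(8k^2)^j$ descriptions.

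In a smallest circuit, different gates compute different functions. Its $j!$ numberings therefore give different descriptions. So the number of functions with $C(h)=j$ is at most
$$k(8k^2)^j/j!\le k(8k^2)^k/k!\le k(22k)^k.$$
The total is at most $(k^2+k)(22k)^k\le(66k)^k$. $\square$

## 3. Complexity of LOW and UP

We begin with the general bounds. The first part of the next theorem is the method of [14]. The second shows that, for programs, the converse reduction needs only one computation of the table.

**Theorem 1** *Let $F$ be a system on $n$ elements and let $f^o\in F$.*

1. *All finite $L_e$ can be computed with $n\cdot\mathrm{opt}(F)$ operations, and so can all finite $U_e$. In particular, $\mathrm{low}(F,f^o)$ and $\mathrm{up}(F,f^o)$ are at most $n\cdot\mathrm{opt}(F)$.*
2. *If $f^o$ is inclusion-minimal, then $\mathrm{opt}(F)\le\mathrm{low}(F,f^o)+2n$.*

PROOF. 1. The proof of Proposition 1 gives a smallest program for $v$ that uses only $\min$ and $\max$. For each $e$, substitute $c_e=-\infty$ or $c_e=\infty$ in a copy of it and simplify.

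2. Take the shadow of a program for LOW, and put $\hat w_e=1$ for each omitted output. An output is omitted only if $\{e\}\in F$, so Proposition 1(2) holds for all $e\notin f^o$. We claim that
$$\varphi=\bigwedge_{e\in f^o}e\ \vee\ \bigvee_{e\notin f^o}(e\wedge\hat w_e).$$
Suppose that $\varphi(X)=0$. Then $f^o\not\subseteq X$, and $\hat w_e(X)=\varphi(X)=0$ for every $e\in X\setminus f^o$. So the right side is 0.

Suppose instead that $X$ contains an inclusion-minimal solution $f$. If $f=f^o$, the first term is 1. Otherwise there is an element $e\in f\setminus f^o$. Since $\varphi(f\setminus\{e\})=0$, we get
$$\hat w_e(X)\ge\hat w_e(f\setminus\{e\})=\varphi(f)=1.$$
This proves the claim. The formula adds at most $2n$ gates, and Proposition 1(1) completes the proof. $\square$

We now show that the factor $n$ in the first part is needed. The idea is to apply one function $h$ to many nearly disjoint sets of variables, as in the designs of Nisan and Wigderson [12]. Each set has a *selector* element. A single copy of the circuit for $h$ serves the optimization problem, and the selectors decide which variables are fed to it. The table of tolerances, however, must describe the effect of every selector.

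Let $d=o(\sqrt n)$, and let $q$ be the largest prime with $q^2+dq+1\le n$. The prime number theorem gives $q^2=(1-o(1))n$. We take $n$ large enough that $d\le q$. Divide $G$ into three parts:

- the set $V$ of elements $x_{t,p}$, for $0\le t<d$ and $p\in\mathbb Z_q$;
- the set $Y$ of selectors $y_i$, for $i=(a,b)\in\mathbb Z_q^2$;
- the non-empty set $Z$ of remaining elements.

For $i=(a,b)$, write $x_i(t)=x_{t,\,at+b}$ and $D_i=\{x_i(t):0\le t<d\}$. Two distinct lines over $\mathbb Z_q$ meet at most once, so $|D_i\cap D_j|\le1$ for $i\ne j$. Given a non-constant monotone function $h$ of $d$ variables, put
$$g_i=h\bigl(x_i(0),\dots,x_i(d-1)\bigr).$$
Lemma 1 gives
$$C\bigl((g_i)_{i\in\mathbb Z_q^2}\bigr)=q^2\,C(h).\tag{3}$$

**Construction SELECT$(h)$**

Let $\ell=\lceil\log q\rceil$. Represent each $a\in\mathbb Z_q$ by an integer in $\{0,\dots,q-1\}$, with binary digits $a_0,\dots,a_{\ell-1}$, least significant first.

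1. For all $a,b$, compute $R_a=\bigvee_{b'} y_{(a,b')}$ and $Q_b=\bigvee_{a'} y_{(a',b)}$.
2. For $0\le j<\ell$ and $\varepsilon\in\{0,1\}$, compute $A_j^\varepsilon=\bigvee_{a:\,a_j=\varepsilon}R_a$.
3. For all $t,p$, put $P^0_{t,p}=Q_p$. For $0\le j<\ell$, compute
$$P^{j+1}_{t,p}=\bigl(A_j^0\wedge P^j_{t,p}\bigr)\vee\bigl(A_j^1\wedge P^j_{t,\,p-2^jt}\bigr).$$
4. For all $t$, compute $\xi_t=\bigvee_p\bigl(P^\ell_{t,p}\wedge x_{t,p}\bigr)$.
5. Output $\psi=h(\xi_0,\dots,\xi_{d-1})$, using a smallest circuit for $h$.

**Example 3.** (running example) Our example is a small version of this construction, in which the selection is done directly. Its function is $\varphi=z\vee h(\xi_0,\xi_1)$, where $h$ is conjunction and
$$\xi_0=(y_1\wedge x_1)\vee(y_2\wedge x_2),\qquad \xi_1=(y_1\wedge x_2)\vee(y_2\wedge x_3).$$
Direct selection would take about $2dn$ gates in general. Steps 1 to 3 avoid this by shifting a pointer along each line.

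**Theorem 2** *Let $d=o(\sqrt n)$, and let $h$ be a non-constant monotone function of $d$ variables. For large $n$ there are systems $F_1,F_2$ on $n$ elements, with solutions $f_1,f_2$, such that*
$$\mathrm{opt}(F_1),\ \mathrm{opt}(F_2)\le C(h)+2n+6dq\ell$$
*and*
$$\mathrm{low}(F_1,f_1),\ \mathrm{up}(F_2,f_2)\ge q^2C(h)=(1-o(1))\,n\,C(h).$$

PROOF. We first record two properties of $\psi$.

(a) If all selectors are false, then $\psi=0$. Indeed, every $\xi_t$ is 0, and $h(0,\dots,0)=0$.

(b) If $y_i$ is the only true selector, then $\psi=g_i$. To see this, let $i=(a,b)$. Then $A_j^\varepsilon=1$ exactly when $a_j=\varepsilon$. By induction on $j$, we have $P^j_{t,p}=1$ exactly when $p=b+t\sum_{k<j}a_k2^k$ in $\mathbb Z_q$. Hence $\xi_t=x_i(t)$.

Steps 1 to 4 use at most $2q^2$, $q\ell$, $3dq\ell$ and $2dq$ gates respectively. Therefore
$$C(\psi)\le C(h)+2q^2+6dq\ell.$$
Let $\psi^*$ be the dual of $\psi$, obtained by negating all its arguments and its value. Exchanging $\wedge$ with $\vee$ and 0 with 1 shows that duality preserves $C$. Let $F_1$ and $F_2$ consist of the sets accepted by
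$$\varphi_1=\psi\vee\bigwedge_{z\in Z}z\qquad\text{and}\qquad\varphi_2=\psi^*\wedge\bigwedge_{z\in Z}z.$$
Neither function accepts the empty set. Put $f_1=Z$ and $f_2=Y\cup Z$. Clearly $f_1\in F_1$, and (a) gives $f_2\in F_2$. Since $2q^2+|Z|\le2n$, Proposition 1(1) yields the bound on opt.

Consider a program for LOW$(F_1,f_1)$. The output for $y_i$ is present, since $g_i(\emptyset)=0$. For every $X\subseteq V$, property (a) gives $\varphi_1(X)=0$. By Proposition 1(2) and property (b),
$$\hat w_{y_i}(X)=\varphi_1(X\cup\{y_i\})=g_i(X).$$
Thus the shadow, with the variables in $Y\cup Z$ set to 0, computes all the $g_i$. By (3) it has at least $q^2C(h)$ gates.

Consider a program for UP$(F_2,f_2)$. By (b), for every $X\subseteq V$,
$$\varphi_2\bigl((X\cup f_2)\setminus\{y_i\}\bigr)=g_i^*(X).$$
The output for $y_i$ is present, since $g_i^*(V)=1$. By Proposition 1(3), the shadow with the variables in $Y\cup Z$ set to 1 computes all the $g_i^*$. Equation (3), applied to $h^*$, gives the same bound. $\square$

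A suitable choice of $h$ gives the main result.

**Theorem 3** *Let $s=s(n)$ be an integer with $s\ge3n$ and $\log s=o(\sqrt n)$. For large $n$ there are a system $F$ on $n$ elements and a solution $f^o$ with*
$$\mathrm{opt}(F)\le s,\qquad\mathrm{low}(F,f^o)\ge(1-o(1))\,n(s-2n).$$
*The same statement holds for up. If also $s/n\to\infty$, the largest values of low and of up over all $n$-element systems with $\mathrm{opt}\le s$ are both $(1-o(1))ns$.*

PROOF. Let $d=\lceil2\log s\rceil$ and $\sigma=s-2n-6dq\ell$. Since $s\ge3n$, we have $s-2n\ge s/3$ and
$$dq\ell=O(\sqrt n\,\log n\,\log s)=o(s).$$
Hence $\sigma-d=(1-o(1))(s-2n)$.

Consider the disjunctions of conjunctions of exactly $\lfloor d/2\rfloor$ out of $d$ variables. Different sets of conjunctions give different functions. Their number is
$$2^{\binom d{\lfloor d/2\rfloor}}\ge2^{s^2/(d+1)}>(66s)^s$$
for large $n$. By Lemma 2, one of them needs more than $s$ gates.

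Build this function from the constant 0 by adding its conjunctions one at a time. Each addition raises $C$ by at most $d$. Let $h$ be the function just before $C$ first exceeds $\sigma$. Then $\sigma-d<C(h)\le\sigma$, and in particular $h$ is not constant. Theorem 2 gives the required systems. The last assertion follows from Theorem 1(1). $\square$

These examples lie within the setting of [14]. They are instances of the problem whose input is a monotone circuit for $\varphi$ together with costs, and whose solutions are the accepted sets. Feasibility is tested by evaluating the circuit, and $G$ is always feasible. One pass through the circuit gives $v(c)$, and $\{e:c_e\le v(c)\}$ is an optimal solution.

Theorem 2 does not require us to know $C(h)$, so it also gives explicit examples.

**Corollary 3.1** *Let $k=\lfloor n^{1/5}\rfloor$, and let $h$ test whether a subgraph of $K_{k,k}$ has a perfect matching. Then the systems of Theorem 2 define min-max problems solvable in polynomial time, and*
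$$\mathrm{low}(F_1,f_1)=(1-o(1))\,n\cdot\mathrm{opt}(F_1),\qquad\mathrm{up}(F_2,f_2)=(1-o(1))\,n\cdot\mathrm{opt}(F_2).$$

PROOF. Here $d=k^2=o(\sqrt n)$. Razborov [16] proved that $C(h)\ge k^{\Omega(\log k)}$, so $2n+6dq\ell=o(C(h))$. Theorems 1 and 2 give the ratios. A matching algorithm evaluates $\varphi_1$ and $\varphi_2$ in polynomial time, and testing each cost as a threshold solves the problems. $\square$

We next show that the full factor $n$ occurs for a very simple recursion. A *labelled network* is an acyclic digraph with a source and a sink, in which some arcs carry an element of $G$ as a label. We require that a source–sink path exists and that each such path has a labelled arc. Solutions are defined as in Example 1. The *size* $s$ of the network is the number of arcs plus the number of labelled arcs. As for branching programs and circuits (see [6]), the network is *read-$k$* if no source–sink path carries any label more than $k$ times.

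Give unlabelled arcs the cost $-\infty$. Let $\pi(u)$ be the bottleneck distance from the source to node $u$, and let $\rho(u)$ be the bottleneck distance from $u$ to the sink. Bellman's recursion computes all $\pi(u)$ with at most one $\min$ per arc and one $\max$ per labelled arc, after infinite constants are simplified away. The same holds for $\rho$. In particular $\mathrm{opt}\le s$. The familiar forward–backward method gives the following.

**Proposition 2 (Read-once networks)** *For a read-once network of size $s$ and any solution $f^o$, we have $\mathrm{low}\le3s$.*

PROOF. No other arc of a path through an arc labelled $e$ carries $e$. Hence
$$L_e=\min\Bigl\{v,\ \min_{(u,u')\text{ labelled }e}\max\{\pi(u),\rho(u')\}\Bigr\}.\tag{4}$$
Once $\pi$ and $\rho$ are known, (4) takes two operations per labelled arc, which is at most $s$ in all. $\square$

**Example 4.** (running example) Our network is read-twice. For either arc labelled $y_1$, the maximum in (4) is 8, because the rest of the best path still pays for $y_1$. So (4) gives 5, whereas $L_{y_1}=3$.

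This failure cannot be repaired cheaply. The proof uses a theorem of Nechiporuk [10] (see also Jukna and Sergeev [8]): for every $N\times N$ zero-one matrix $B$, there is an acyclic digraph with $N$ entry nodes, $N$ exit nodes and at most $(1+o(1))N^2/(2\log N)$ arcs, in which entry $\mu$ reaches exit $\nu$ if and only if $B_{\mu\nu}=1$.

**Theorem 4** *For large $n$ there are a read-twice network on $n$ elements, of size $s=O(n^2\log^5n)$, and a solution $f^o$ such that $\mathrm{low}\ge(1-o(1))ns$. The same statement holds for up.*

PROOF. Let $N=\lceil n\log^3n\rceil$, $r=\lceil\log N\rceil$ and $d=4r$. Use the sets $V,Y,Z$ defined before (3). Since $\binom{2r}r\ge N$, we can choose distinct $r$-element subsets $S_1,\dots,S_N$ of $\{0,\dots,2r-1\}$. Put $T_\nu=\{2r+t:t\in S_\nu\}$. For an $N\times N$ zero-one matrix $B$, let
$$h_B(\xi)=\bigvee_{B_{\mu\nu}=1}\ \bigwedge_{t\in S_\mu\cup T_\nu}\xi_t.$$
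The sets $S_\mu\cup T_\nu$ are distinct and of equal size, so these $2^{N^2}$ functions are distinct. By Lemma 2 we can fix $B$ such that $h=h_B$ satisfies
$$C(h)\ge(1-o(1))\frac{N^2}{2\log N}.\tag{5}$$

Take Nechiporuk's digraph for $B$, with all arcs unlabelled. Add a source, a sink, and two nodes $i',i''$ for each selector $y_i$. Add the following arcs and paths, giving each path its own internal nodes:

- for each $i$, an arc from the source to $i'$ and an arc from $i''$ to the sink, both labelled $y_i$;
- for each $i$ and $\mu$, a path from $i'$ to entry $\mu$ with labels $x_i(t)$, $t\in S_\mu$;
- for each $i$ and $\nu$, a path from exit $\nu$ to $i''$ with labels $x_i(t)$, $t\in T_\nu$;
- a path from the source to the sink whose labels are the elements of $Z$.

Since $S_\mu\cap T_\nu=\emptyset$, no source–sink path repeats an element of $V$. The network is therefore read-twice. It has $O(nNr)=o(N^2/\log N)$ labelled arcs. Together with (5), this gives
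$$s\le(1+o(1))\frac{N^2}{2\log N}\le(1+o(1))\,C(h).$$
The middle expression is $O(n^2\log^5 n)$.

Let $f^o=Z$ and $X\subseteq V$. Every source–sink path uses an element of $Y\cup Z$, so $\varphi(X)=0$. A path with all labels in $X\cup\{y_i\}$ must pass through $i'$ and $i''$. Hence $\varphi(X\cup\{y_i\})=g_i(X)$. As in Theorem 2, Proposition 1(2) and (3) give
$$\mathrm{low}\ge q^2C(h)\ge(1-o(1))ns.$$

For upper tolerances, let $f^o=Y\cup Z$. Replace each arc labelled $y_i$ by a path whose labels are the elements of $f^o\setminus\{y_i\}$. Replace the path for $Z$ by one whose labels are the elements of $f^o$. This adds $O(n^2)=o(N^2/\log N)$ arcs, and the network remains read-twice. A source–sink path now avoids $y_i$ exactly when it passes through $i'$ and $i''$. Hence $\varphi((X\cup f^o)\setminus\{y_i\})=g_i(X)$ for $X\subseteq V$. Proposition 1(3) and (3) give the same bound. $\square$

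## 4. Conclusion

For pure dynamic programs and an inclusion-minimal solution, we have
$$\mathrm{opt}-2n\ \le\ \mathrm{low}\ \le\ n\cdot\mathrm{opt}.$$
The factor $n$ comes from the reduction of [14]. We have shown that it cannot be replaced by $(1-\varepsilon)n$ for any fixed $\varepsilon>0$, for either kind of tolerance. In particular, min-max programs have no counterpart of the Baur–Strassen theorem for tolerances. For lower tolerances in labelled networks of size $s$, the worst-case effort rises from at most $3s$ to $(1-o(1))ns$ when a path may meet an element twice.

Two questions remain. Our construction needs $\log s=o(\sqrt n)$, and we do not know the worst-case ratio for larger $s$. Also, our bounds do not cover algorithms that branch or subtract. An unconditional version for unrestricted Boolean circuits would give a superlinear circuit lower bound for a polynomial-time problem, and no such bound is known.
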